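\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{\bf The price of convexity in approximating attractors via almost Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almost Lyapunov functions allow one to approximate an attractor by positively invariant sets using convex optimization. We show that convexity can cost an exponential in the degree. We give an explicit planar vector field with integer coefficients whose attractor, the unit circle, attracts an annulus at a polynomial rate. For this system every almost Lyapunov polynomial of degree $k$ gives an approximation with area error at least $c/\log k$. The same bound holds in every convex family of polynomials whose sublevel sets are positively invariant and contain the attractor, provided one member is negative on the attractor. Schlosser's sum-of-squares hierarchy attains the bound, so its exact rate here is $1/\log k$. In contrast, the same system has trapping regions of area $O(\log k/k)$ defined by one polynomial inequality of degree $k$, and rational almost Lyapunov functions of degree $k$ with error $O((\log k/k)^{1/4})$.
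\end{abstract}

\section{Introduction}

Lyapunov inequalities are linear in the unknown function, which is what makes them accessible to semidefinite programming. Several methods use this to enclose an attractor that is not known in advance \cite{Gol,SK,JP}. Schlosser \cite{Sch} combined the linear program (LP) of \cite{SK} with the almost Lyapunov functions of \cite{JP}. His hierarchy of sum-of-squares (SOS) programs is convex, produces positively invariant sets, and converges in volume. No rate is given there.

Positive invariance of a set $\{u\le 0\}$ is a condition on its boundary only, and it is not convex in $u$. The methods above replace it by a linear inequality on the whole domain. The same replacement is standard for barrier certificates \cite{PJ,Kong,Dai}, where it is known to be conservative at a fixed degree. We ask how much it can cost, and whether a better convex formulation could avoid the cost.

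Most known obstructions concern exact Lyapunov functions for an equilibrium. Polynomial ones need not exist \cite{AKP,BR,LF}, and neither need semialgebraic ones \cite{Gas}. Almost Lyapunov functions escape these obstructions. Two degree bounds are closer to our question. Ahmadi and El Khadir \cite[Proposition 6.1]{AE} give a family of systems with a common rational Lyapunov function for which polynomial ones need unbounded degree, without a rate. Zhao, Zhao and Gan \cite{ZZG} prove lower bounds that are exponential in a conditioning parameter, for families in dimension at least eight. Their bounds hold for rational functions too, so they do not separate the two classes. For SOS hierarchies in dynamics, upper bounds on the error are given in \cite{KHJ,STL}.

In this paper we prove an exponential separation for one fixed planar system. Its attractor is the unit circle, and trajectories approach it at least as fast as $t^{-1/6}$. To reach an area error $\delta$, the hierarchy of \cite{Sch} needs degree $\exp(\Theta(1/\delta))$ (Theorem~\ref{thm:rate}). Changing the cost function or the discount parameters does not help, and neither does intersecting a bounded number of solutions (Theorem~\ref{thm:LP}). The lower bound persists in any convex family of polynomials defining positively invariant supersets of the attractor, if one member is negative on the attractor (Theorem~\ref{thm:convex}). Yet a single polynomial of degree $O(\delta^{-1}\log(1/\delta))$ defines a trapping region of area $\delta$, and rational functions of degree $O(\delta^{-4}\log(1/\delta))$ are feasible for the LP of \cite{Sch} with cost $\delta$ (Theorem~\ref{thm:rational}).

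The idea is that, very close to the circle, the size of a polynomial hardly depends on which side one is on. In our system the trajectories on each side alternately approach the circle and recede from it, and the two sides do so in opposite phases. A path allowed to change sides could recede all the time. Convexity forces a polynomial to respect such paths.

\section{Notations}

We write $\lambda$ for Lebesgue measure on $\R^n$, $|E|$ for the measure of $E\subset\R$, and $u^+=\max\{u,0\}$. The derivative of $u$ along the vector field $f$ is $\dot u=\nabla u\cdot f$. The degree of a rational function is the larger of the degrees of its numerator and denominator. Points and vectors in the plane are identified with complex numbers, $z=x+iy$.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $a\asymp b$ if $cb\le a\le Cb$. A statement for \emph{large} $L$ holds for all $L$ above an absolute constant.

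\section{Setting and preliminary definitions}

Let $f$ be a polynomial vector field on $\R^n$, $n\ge2$, with flow $\varphi_t$. Let
\[
X=\{g_1\ge0,\dots,g_l\ge0\}
\]
be a constraint set given by polynomials, one of which is $R_X^2-\|\cdot\|_2^2$. As in \cite{Sch}, $M_+$ is the set of points whose forward trajectory stays in $X$, and the global attractor $\A$ is the smallest compact set attracting $M_+$ uniformly. It satisfies $\varphi_t(\A)=\A$.

\begin{definition}
\begin{enumerate}
\item For a function $u$ put $S(u):=\{z\in M_+: u(z)\le0\}$.
\item A polynomial $u$ is \emph{admissible} if $S(u)$ is positively invariant and contains $\A$.
\item A polynomial $u$ \emph{defines a trapping region} if $\{u\le0\}$ is a compact neighbourhood of $\A$ contained in $X$, and $\dot u<0$ on its boundary.
\end{enumerate}
\end{definition}

If $\{u\le0\}$ or $\{u\le0\}\cap X$ is positively invariant and contains $\A$, then $u$ is admissible. In particular, polynomials that define trapping regions are admissible.

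\section{The linear program and its relatives}

For $\beta,\gamma>0$ consider the LP
\begin{equation}\label{LP}
\begin{array}{lll}
\inf & \int_X w\,d\lambda+\varepsilon\lambda(X)&\\[1mm]
\text{s.t.} & (w,J,\varepsilon,v)\in\C(X)\times\C^1(\R^n)\times[0,\infty)\times\C^1(\R^n)&\\
& w+J-v\ge1,\quad w\ge0,\quad J\ge0 &\text{on }X\\
& \dot J+v\le\gamma(\varepsilon-J) &\text{on }X\\
& \dot v\le\beta v &\text{on }X.
\end{array}
\end{equation}
For $\gamma=1$ this is the LP of \cite[Section 5.1]{Sch}. Tuning $\beta$ and $\gamma$, and intersecting the results, is suggested in \cite[Section 7]{Sch}; we have rescaled $\varepsilon$ by $\gamma$. A feasible point gives the approximation
\[
K:=\{z\in X: J(z)\le\varepsilon,\ v(z)\ge0\}.
\]
On $K$ we have $w+\varepsilon\ge1$, so
\begin{equation}\label{eq:cost}
\lambda(K)\le\int_Xw\,d\lambda+\varepsilon\lambda(X).
\end{equation}

Let $Q_k$ be the set of polynomials $s_0+\sum_j s_jg_j$ with $s_j$ sums of squares and all terms of degree at most $k$. Let $d_k$ be the value of \eqref{LP} for $\gamma=1$ when $w,J,v$ are polynomials of degree at most $k$ and all five inequalities are certified in $Q_k$. This is the hierarchy of \cite[Section 6]{Sch}, read with SOS multipliers and with the constraint $J\ge0$ retained.

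Every feasible $v$ is non-negative on $M_+$, since otherwise it would tend to $-\infty$ along a trajectory in $X$. Hence $u=J-\varepsilon$ satisfies $S(u)\subset K$ and
\begin{equation}\label{eq:almost}
\dot u\le-\gamma u\quad\text{on }M_+.
\end{equation}
By \eqref{eq:almost}, $e^{\gamma t}u(\varphi_t(z))$ is non-increasing for $z\in M_+$. Since $\varphi_t(\A)=\A$ and $\gamma>0$, this gives $u\le0$ on $\A$, so a polynomial satisfying \eqref{eq:almost} is admissible.

The related methods also produce a set containing $S(u)$ for a solution $u$ of \eqref{eq:almost}. In \cite{JP} take $u=J-1$, whichever cost function is used. In \cite{SK} take $u=-v_2$, where $v_2$ is the function satisfying $\beta v_2+\dot v_2\ge0$. The following table collects our results for the system of the next section.
\[
\begin{array}{|c|c|c|c|}
\hline
& \text{SOS hierarchy} & \text{polynomial} & \text{rational}\\
& \text{of \cite{Sch}} & \text{trapping regions} & \text{solutions of \eqref{LP}}\\ \hline
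\text{Convex at degree }k & \checkmark & & \\ \hline
\text{Invariant sets} & \checkmark & \checkmark & \checkmark\\ \hline
\text{Area error} & \Theta(1/\log k) & O(\log k/k) & O((\log k/k)^{1/4})\\ \hline
\end{array}
\]

\section{A planar system}

Put
\[
h=1-x^2-y^2,\qquad q=h^2+4y^2=|1-z^2|^2,\qquad B=2xh(2-h)+i(2x^2h+yq).
\]
Our system is
\begin{equation}\label{ODE}
\dot z=(1-z^2)(h+i)B,\qquad X=\{4-|z|^2\ge0,\ |z|^2-\tfrac4{25}\ge0\}.
\end{equation}
It has degree nine and integer coefficients. The annulus $X$ is the one used for the Van der Pol oscillator in \cite{Sch}. On the unit circle \eqref{ODE} reads $\dot z=8iy^4z$, so the circle is invariant and carries two equilibria $\pm1$. We denote the circle by $\A$, which Proposition~\ref{prop:attr} will justify.

As in \cite{BR,AE}, the field is obtained by rotating a gradient. Its equilibria $\pm1$ behave like the fake saddles studied in \cite{Mar}.

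\subsection{A Lyapunov function}

For $z\notin\A$ let $\sigma=\operatorname{sign}h$, which we call the \emph{side} of $z$, and let
\[
\xi=\log\Big|\frac{1+z}{1-z}\Big|,\qquad\theta=\arctan\frac{2y}{h}.
\]
Since $\frac{1+z}{1-z}=\frac{h+2iy}{|1-z|^2}$, the function $\xi+i\theta$ is a logarithm of $\sigma\frac{1+z}{1-z}$. It maps each side conformally and injectively into the strip $|\theta|<\pi/2$, sending $0$ and $\infty$ to $0$. We have
\begin{equation}\label{eq:bipolar}
\sinh\xi=\frac{2x}{\sqrt q},\qquad\cosh\xi=\frac{2-h}{\sqrt q},\qquad\cos\theta=\frac{|h|}{\sqrt q},\qquad dx\,dy=\frac q4\,d\xi\,d\theta.
\end{equation}
Define the \emph{depth}
\[
D=e^\theta\sinh^2\xi+I(\theta),\qquad I(\theta)=\int_0^\theta e^s\tan s\,ds\ge0,
\]
and set $D=\infty$ on $\A$. With $\kappa=e^{\pi/2}\in(4,5)$,
\begin{equation}\label{eq:I}
I(\theta)=\kappa^{\pm1}\log\frac1{\cos\theta}+O(1)\qquad\text{for }\pm\theta\ge0,
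\end{equation}
because $(e^s-\kappa^{\pm1})\tan s$ is bounded for $\pm s\in[0,\pi/2)$. The function $D:\R^2\to[0,\infty]$ is continuous, vanishes only at the origin, and tends to $0$ at infinity.

We write $\nabla D=D_\xi+iD_\theta$ for the gradient in the strip. By \eqref{eq:bipolar},
\[
\nabla D=e^\theta\big(\sinh2\xi+i(\sinh^2\xi+\tan\theta)\big)=\frac{2e^\theta B}{qh}.
\]
Therefore \eqref{ODE} becomes
\begin{equation}\label{eq:strip}
\dot\xi+i\dot\theta=2(h+i)B=q|h|e^{-\theta}\,Y,\qquad Y:=(|h|+i\sigma)\nabla D,
\end{equation}
and $\dot D=qh^2e^{-\theta}|\nabla D|^2\ge0$. Thus for every $L>0$ the set
\[
U_L:=\{D\ge L\}
\]
is a compact, positively invariant neighbourhood of $\A$. Fix one of these sets that contains $X$ and call it $U$.

\begin{lemma}\label{lem:est}
On $U\setminus\A$ we have
\begin{enumerate}
\item[(a)] $q\asymp\cosh^{-2}\xi\ge c/D$ and $|h|\asymp\cos\theta/\cosh\xi\le CD^{-1/2}$;
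\item[(b)] $|\nabla D|\asymp\cosh^2\xi+1/\cos\theta\ge cD$;
\item[(c)] $|\dot\xi+i\dot\theta|\asymp q|h||\nabla D|\asymp|h|+q^{3/2}$ and $|\dot\theta|\le C\cos\theta$;
\item[(d)] $\dot D\ge cD^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $U$ we have $2-h\asymp1$ and $D\ge c$. With \eqref{eq:bipolar} and \eqref{eq:I} this gives (a), because
\[
c\cosh^2\xi\le D\le C\Big(\cosh^2\xi+\frac1{\cos\theta}\Big)\le C\frac{\cosh^2\xi}{\cos^2\theta}.
\]
Since $|\sinh2\xi|\ge2\sinh^2\xi$, we have $|\nabla D|\ge c(\sinh^2\xi+|\tan\theta|)$. The image of $U$ avoids a neighbourhood of $0$ in the strip, so the lower bound in (b) follows. The upper bound is immediate. The first part of (c) follows from (a), (b) and \eqref{eq:strip}. For the second, $\dot\theta=2(\operatorname{Re}B+h\operatorname{Im}B)$ is a polynomial divisible by $h$. Finally, (c) gives $|h||\nabla D|\ge c\sqrt q$, so $\dot D\ge cq^2\ge cD^{-2}$.
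\end{proof}

\begin{proposition}\label{prop:attr}
The unit circle is the global attractor of \eqref{ODE}, and
\[
\dist(\varphi_t(z),\A)\le Ct^{-1/6}\qquad(z\in X,\ t>0).
\]
For large $L$ we have $U_L\subset M_+$ and $\lambda(U_L)\le C/L$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:est}(d) gives $D(\varphi_t(z))\ge ct^{1/3}$, and $\dist(\cdot,\A)\le|h|\le CD^{-1/2}$. So the circle attracts $X$ uniformly. Being invariant, it is the global attractor. For large $L$ the positively invariant set $U_L$ lies in $X$, hence in $M_+$.

At a point of $U_L\setminus\A$, either $e^\theta\sinh^2\xi\ge L/2$ or $I(\theta)\ge L/2$. In the first case $q\le C/L$, so the point is within $CL^{-1/2}$ of $\pm1$. In the second case $|h|\le Ce^{-L/10}$. This proves the area bound.
\end{proof}

Since $\lambda(\A)=0$, the area error of an outer approximation is simply its area.

\subsection{Half-turns}

A \emph{half-turn} is an arc of a trajectory off $\A$ between two consecutive crossings of the $y$-axis $\{\xi=0\}$. Let $\Sigma_L:=\{L/2\le D\le3L\}$. We use a second time variable $\tau$, with $d\tau=q|h|e^{-\theta}dt$, in which the vector field in the strip is $Y$.

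\begin{lemma}\label{lem:turn}
The following holds for large $L$.
\begin{enumerate}
\item[(a)] A trajectory through a point with $L\le D\le2L$ makes at least $\log^3L$ half-turns in each time direction without leaving $\Sigma_L$.
\item[(b)] A half-turn in $\Sigma_L$ lasts between $cL^{3/2}$ and $CL^{3/2}\log^2L$ in the time $t$, and at most $CL^{-1}\log^2L$ in the time $\tau$.
\item[(c)] In $\Sigma_L$, a trajectory on side $\sigma$ crosses the $y$-axis alternately at
\[
\text{\emph{far points} } y=\sigma-d,\ \ d>e^{-L},\qquad\text{\emph{near points} } y=-\sigma+d,\ \ 0<d<e^{-L}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha=\arg(\xi+i\theta)$. By \eqref{eq:strip},
\[
(\xi^2+\theta^2)\frac{d\alpha}{d\tau}=\sigma(\xi D_\xi+\theta D_\theta)+|h|(\xi D_\theta-\theta D_\xi).
\]
From $\xi\sinh2\xi\ge2\sinh^2\xi$ and Lemma~\ref{lem:est}(b) we get
\[
\xi D_\xi+\theta D_\theta\ge e^\theta\big((2-\tfrac\pi2)\sinh^2\xi+\theta\tan\theta\big)\ge c|\nabla D|.
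\]
In $\Sigma_L$ we have $|\xi+i\theta|\le C\log L$ and $|h|\le CL^{-1/2}$. Hence, for large $L$,
\[
\sigma\frac{d\alpha}{d\tau}\ge\frac{c|\nabla D|}{\log^2L}.
\]
So a half-turn is an arc on which $\alpha$ changes by $\pi$, and Lemma~\ref{lem:est} gives both upper bounds in (b). Further, $dD/d\tau=|h||\nabla D|^2$ and $|h||\nabla D|\le C\cosh\xi\le C\sqrt L$. Thus $|dD/d\alpha|\le C\sqrt L\log^2L$, which proves (a).

A half-turn starts at $\xi=0$ and passes through $\theta=0$, where $\sinh^2\xi=D\ge L/2$. It therefore contains an arc on which $\sinh^2\xi$ runs through $[L/40,L/20]$. On this arc $I(\theta)\ge L/4$, so $|h|\le Ce^{-L/20}$, and the speed is at most $CL^{-3/2}$ by Lemma~\ref{lem:est}(c). Since $|\xi|$ changes by at least $c$, the lower bound in (b) follows.

The crossings alternate between $\theta>0$ and $\theta<0$. These are the points $y=\sigma-d$ and $y=-\sigma+d$ respectively, where $d$ is the distance to $\A$. On the $y$-axis, $D=I(\theta)$ and $\cos\theta=|1-y^2|/(1+y^2)\asymp d$. By \eqref{eq:I}, $d\asymp e^{-D/\kappa}$ in the first case and $d\asymp e^{-\kappa D}$ in the second. Since $\kappa>4$, this gives (c).
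\end{proof}

For $s\in[L,2L]$ let $b_\sigma(s)=i(\sigma-\rho_\sigma(s))$ be the far point of depth $s$ on side $\sigma$. On the $y$-axis $|d\theta/dy|\asymp1$, and at these points $I'(\theta)\asymp1/\rho_\sigma$. Hence
\begin{equation}\label{eq:log}
\Big|\frac{d}{ds}\log\rho_\sigma(s)\Big|\asymp1.
\end{equation}

\begin{lemma}\label{lem:area}
Let $L$ be large, $\sigma=\pm1$, and $E\subset[L,2L]$ measurable. Every measurable positively invariant set containing $b_\sigma(E)$ has area at least $c|E|/L^2$.
\end{lemma}

\begin{proof}
Map $(s,\tau)$ to the point of the strip reached from $b_\sigma(s)$ after time $\tau$, for $\tau$ within the first half-turn. This map is injective. At $\tau=0$ we have $|\partial\theta/\partial s|=1/D_\theta$ and $|\operatorname{Re}Y|=D_\theta$, so its Jacobian has modulus $1$.

The field $i\nabla D$ is divergence free, and by \eqref{eq:bipolar}
\[
|h|\nabla D=\frac{2e^\theta\big(\cos\theta\sinh2\xi+i(\cos\theta\sinh^2\xi+\sin\theta)\big)}{\cosh\xi+\sigma\cos\theta}.
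\]
The denominator equals $2/\sqrt q\asymp\cosh\xi$. Therefore $|\operatorname{div}Y|\le C\cosh\xi\le C\sqrt L$. By Liouville's formula and Lemma~\ref{lem:turn}(b), the modulus of the Jacobian stays above $1/2$.

Each half-turn crosses the band $|\theta|\le1$, where $|Y|\le CL$. So it lasts at least $c/L$ in the time $\tau$. The half-turns starting in $b_\sigma(E)$ thus cover an area of at least $c|E|/L$ in the strip. Finally, $dx\,dy\ge(c/L)\,d\xi\,d\theta$ in $\Sigma_L$.
\end{proof}

\section{Lower bounds for convex formulations}

\subsection{Changing sides}

The first lemma says that a polynomial with a small zero is, at most larger scales, bigger than anywhere near that zero. It is in the spirit of Beurling's minimum modulus estimate \cite{Beu}. We give a direct proof.

\begin{lemma}\label{lem:poly}
Let $k\ge2$, $\Lambda\ge1$ and $r>0$. Let $p\not\equiv0$ be a univariate polynomial of degree at most $k$ with a zero in $[-r,r]$. Then
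\[
E:=\Big\{t\ge r:\ |p(t)|\le\Lambda\max_{[-r,r]}|p|\Big\}\qquad\text{satisfies}\qquad\int_E\frac{dt}t\le C\log(k\Lambda).
\]
\end{lemma}

\begin{proof}
We may assume $r=1$. Let $a_1\le a_2\le\dots$ be the moduli of the complex zeros of $p$, with multiplicity, so that $a_1\le1$. Factoring $p$ shows that
\[
\sum_j\log\frac{|t-a_j|}{1+a_j}\le\log\Lambda\qquad(t\in E).
\]
The range $t\le16k\Lambda$ contributes at most $\log(16k\Lambda)$ to the integral. So let $t=8s\in E$ with $s\ge2k\Lambda$. The term $j=1$ is at least $2+\log\Lambda$. Every other term with $a_j\le s$ is at least $\log(7/2)>1$. A term with $a_j>s$ is at least $-\chi(s/a_j)-1/k$, where $\chi(a):=(-\log|1-8a|)^+$. Hence
\begin{equation}\label{eq:count}
\#\{j:a_j\le s\}\le\sum_{a_j>s}\chi(s/a_j).
\end{equation}
Consider
\[
F(s):=\#\{j:a_j\le s\}+\sum_{a_j>s}\sqrt{s/a_j}.
\]
For $s\ge1$ this function is continuous and non-decreasing, with $1\le F\le k$. The sum in its definition equals $2sF'(s)$ except at finitely many points. Also $F(s)\ge j\sqrt{s/a_j}$ whenever $a_j>s$. So \eqref{eq:count} implies
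\[
1\le\frac{2sF'(s)}{F(s)}+\sum_{a_j>s}\frac{\chi(s/a_j)}{j\sqrt{s/a_j}}.
\]
Integrating against $ds/s$ bounds the remaining part of $\int_Edt/t$ by
\[
2\log k+\sum_{j\le k}\frac1j\int_0^{1/4}\chi(a)\,a^{-3/2}\,da\le C\log k.\qedhere
\]
\end{proof}

We now combine this with the alternation of near and far points.

\begin{proposition}\label{prop:sign}
Let $L$ be large, $k\ge2$, and let $u$ be a polynomial of degree at most $k$ with $u\le0$ on $\A$. Put $P_\sigma:=\{s\in[L,2L]:u(b_\sigma(s))>0\}$.
\begin{enumerate}
\item[(a)] If $\Lambda\ge1$ and $u^+(\varphi_t(z))\le\Lambda u^+(z)$ for all $z\in U_{L/2}$ and $t\ge0$, then $|P_\sigma|\le C\log(k\Lambda)$ for at least one side $\sigma$.
\item[(b)] If $\dot u\le-\gamma u$ on $U_{L/2}$ for some $\gamma\ge0$, then $|P_\sigma|\le C\log k$ for both sides.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $r=e^{-L}$, $p_\sigma(t)=u(0,\sigma-t)$ and $m_\sigma=\max_{[-r,r]}|p_\sigma|$. Then $p_\sigma(0)\le0$ and $u(b_\sigma(s))=p_\sigma(\rho_\sigma(s))$, with $\rho_\sigma(s)>r$. By Lemma~\ref{lem:turn}(c), the value of $u$ at a near point of side $\sigma$ is a value of $p_{-\sigma}$ on $[-r,r]$.

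(a) We may assume that both sets $P_\sigma$ are non-empty. For $s\in P_\sigma$, go back one half-turn from $b_\sigma(s)$ to a near point $z$. Then $u(z)>0$ and
\[
0<p_\sigma(\rho_\sigma(s))\le\Lambda u(z)\le\Lambda m_{-\sigma}.
\]
In particular both polynomials $p_{\pm1}$ are non-zero and have a zero in $[-r,r]$. Choose $\sigma$ with $m_{-\sigma}\le m_\sigma$. Lemma~\ref{lem:poly} for $p_\sigma$ and \eqref{eq:log} give $|P_\sigma|\le C\log(k\Lambda)$.

(b) Let $P_\sigma$ be non-empty, and let $T=CL^{3/2}\log^2L$ be the upper bound in Lemma~\ref{lem:turn}(b). For $s\in P_\sigma$, go back from $b_\sigma(s)$ through an odd number of half-turns of total duration at least $T$. A number $O(\log^2L)$ suffices, so we stay in $\Sigma_L$ and end at a near point $z$. Since $e^{\gamma t}u$ is non-increasing along trajectories,
\begin{equation}\label{eq:back}
0<p_\sigma(\rho_\sigma(s))\le e^{-\gamma T}u(z)\le e^{-\gamma T}m_{-\sigma}\qquad(s\in P_\sigma).
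\end{equation}
Again $p_{-\sigma}$ is non-zero and has a zero in $[-r,r]$.

On the other side, take any $s\in[L,2L]$. If $u(b_{-\sigma}(s))\ge0$, go back one half-turn. If it is negative, go forward one half-turn. In both cases
\[
|p_{-\sigma}(\rho_{-\sigma}(s))|\le e^{\gamma T}m_\sigma.
\]
If $e^{\gamma T}m_\sigma\le m_{-\sigma}$, then Lemma~\ref{lem:poly} for $p_{-\sigma}$ and \eqref{eq:log} give $L\le C\log k$, and we are done because $|P_\sigma|\le L$. Otherwise \eqref{eq:back} gives $0<p_\sigma(\rho_\sigma(s))\le m_\sigma$ on $P_\sigma$. Let $r'=\inf\rho_\sigma(P_\sigma)\ge r$. Then $p_\sigma(0)\le0\le p_\sigma(r')$, so Lemma~\ref{lem:poly} applies to $p_\sigma$ with $r'$ in place of $r$. It gives $|P_\sigma|\le C\log k$.
\end{proof}

\subsection{Almost Lyapunov polynomials}

\begin{theorem}\label{thm:LP}
Consider the system \eqref{ODE}. Let $k\ge2$, and let $u_1,\dots,u_N$ be polynomials of degree at most $k$ satisfying \eqref{eq:almost} with any constants $\gamma_1,\dots,\gamma_N>0$. Then
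\[
\lambda\big(S(u_1)\cap\dots\cap S(u_N)\big)\ge\frac{c}{N\log k}.
\]
In particular, every feasible point of \eqref{LP} for which $J$ is a polynomial of degree at most $k$ has $\lambda(K\setminus\A)\ge c/\log k$, for all $\beta,\gamma>0$.
\end{theorem}

\begin{proof}
Take $L=C_1N\log k$ with a large constant $C_1$. Then $U_{L/2}\subset M_+$. By Proposition~\ref{prop:sign}(b), all $u_j$ are non-positive at $b_1(s)$ for $s$ in a subset of $[L,2L]$ of measure at least $L/2$. The intersection of the sets $S(u_j)$ is positively invariant, so by Lemma~\ref{lem:area} its area is at least $c/L$. For the last statement use $S(J-\varepsilon)\subset K$.
\end{proof}

The theorem uses no SOS representation, no cost function and no bound on the coefficients. It applies equally to the methods of \cite{SK} and \cite{JP}.

\subsection{Arbitrary convex families}

One might hope to replace \eqref{eq:almost} by a better convex condition. The next theorem limits what this can achieve.

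\begin{theorem}\label{thm:convex}
Consider the system \eqref{ODE}. Let $\mathcal P$ be a convex set of admissible polynomials containing some $u_0$ with $u_0<0$ on $\A$. There is $c_0>0$, depending only on $u_0$, such that every $u\in\mathcal P$ of degree at most $k$, $k\ge2$, satisfies
\[
\lambda(S(u)\setminus\A)\ge\frac{c_0}{\log k}.
\]
\end{theorem}

\begin{proof}
Choose a large $L_1$ such that $u_0<0$ on $U_{L_1}\subset M_+$. Let $\Lambda$ be the ratio of the maximum to the minimum of $|u_0|$ on $U_{L_1}$. Fix $z\in U_{L_1}$ and put $\mu=u^+(z)/|u_0(z)|$. The polynomial $(u+\mu u_0)/(1+\mu)$ belongs to $\mathcal P$ and is non-positive at $z$. By admissibility it is non-positive at $\varphi_t(z)$ for all $t\ge0$. Hence
\[
u^+(\varphi_t(z))\le\mu|u_0(\varphi_t(z))|\le\Lambda u^+(z).
\]
Apply Proposition~\ref{prop:sign}(a) with $L=2L_1+C_1\log(k\Lambda)$ for a large constant $C_1$. On one side, $u(b_\sigma(s))\le0$ for a set of $s\in[L,2L]$ of measure at least $L/2$. Lemma~\ref{lem:area} gives $\lambda(S(u))\ge c/L$.
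\end{proof}

\begin{remark}
The union of an increasing sequence of convex sets is convex. So Theorem~\ref{thm:convex} covers every nested hierarchy of convex programs that returns one admissible polynomial, depending affinely on the decision variables, and that can return a polynomial negative on $\A$. The trivial answer $u_0=-1$ is enough. Some such assumption is needed, because a single polynomial is already a convex set.
\end{remark}

\section{The exact rate of the hierarchy}

We now show that the SOS hierarchy matches the lower bound. As in \cite{KHJ,STL}, we approximate a smooth function and then apply an effective Positivstellensatz. Let $\mathcal B=[-R_X,R_X]^n$. We use the theorem of Baldi and Mourrain \cite{BM} in the following form. There is $C$, depending only on the description of $X$, such that every polynomial $p$ that is positive on $X$ belongs to $Q_k$ for
\begin{equation}\label{eq:BM}
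k\ge C\Big(\deg p\cdot\frac{\max_{\mathcal B}|p|}{\min_Xp}\Big)^C.
\end{equation}

\begin{proposition}\label{prop:upper}
For any polynomial $f$ and constraint set $X$ as in Section 3, there is $C=C(f,X)$ with the following property. Let $M\ge2$, and let $V\in\C^2(\R^n)$ be non-negative with $\|V\|_{\C^2(\mathcal B)}\le M$ and $\dot V\le-V/M$ on $X$. Then
\[
d_k\le\lambda(\{V<1\}\cap X)+C/M\qquad\text{for all }k\ge M^C.
\]
\end{proposition}

\begin{proof}
Increasing $M$ by at most $2$, we may assume that it is an odd integer. Bernstein polynomials of degree $j$ in each variable approximate $V$ in $\C^1(\mathcal B)$ within $CMj^{-1/2}$. So there is a polynomial $p$ of degree at most $CM^4$ with
\[
|p-8V-1|\le\tfrac14\ \text{ on }\mathcal B,\qquad|\dot p-8\dot V|\le\tfrac1{4M}\ \text{ on }X.
\]
On $X$ we have $3/4\le p\le9M$ and $s:=2-p-M\dot p\ge1/2$. Both $p$ and $s$ are bounded by $CM^2$ on $\mathcal B$. By \eqref{eq:BM} they belong to $Q_k$ for $k\ge M^C$.

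A univariate polynomial that is non-negative on $[0,\infty)$ has the form $s_0(t)+ts_1(t)$, with $s_0,s_1$ sums of squares and no increase in degree. If its degree is at most $M^C$, substituting $p$ for $t$ thus gives an element of $Q_k$, after enlarging $C$.

Take the odd exponent $m=3M$ and put
\[
J=(p/5)^m,\qquad\varepsilon=2(3/5)^m,\qquad v=0.
\]
Then $J\in Q_k$, and
\[
\varepsilon-\dot J-J=\big[\varepsilon-5^{-m}p^{m-1}(6-2p)\big]+3\cdot5^{-m}p^{m-1}s.
\]
The bracket is a polynomial in $p$ that is non-negative on $[0,\infty)$, and $p^{m-1}$ is a square. So $\varepsilon-\dot J-J\in Q_k$.

By approximating a piecewise linear function, choose a univariate polynomial $\omega$ of degree at most $M^C$ with
\[
\omega\ge1\text{ on }[0,5],\qquad|\omega|\le1+\tfrac2M\text{ on }[0,9M],\qquad|\omega|\le\tfrac2M\text{ on }[8,9M].
\]
Put $w=\omega(p)^2$. Since $\omega(t)^2+(t/5)^m\ge1$ for all $t\ge0$, we get $w+J-1\in Q_k$. Thus $(w,J,\varepsilon,0)$ is feasible at degree $k$. As $p<8$ implies $V<1$, its cost is at most $\lambda(\{V<1\}\cap X)+C/M$.
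\end{proof}

\begin{theorem}\label{thm:rate}
For the system \eqref{ODE}, every $\beta>0$ and every $k\ge2$,
\[
\frac c{\log k}\le d_k-\lambda(\A)\le\frac C{\log k}.
\]
Every feasible point of the degree $k$ program with cost at most $2d_k$ has $\lambda(K\setminus\A)\asymp1/\log k$.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:LP} and \eqref{eq:cost}, it remains to bound $d_k$ from above. Since $d_k\le\lambda(X)$, we may assume that $k$ is large.

Let $V=\big((2-D/L)^+\big)^3$. It vanishes near $\A$ and belongs to $\C^2(\R^2)$. Where $D\le2L$ we have $|h|\ge e^{-CL}$, by \eqref{eq:bipolar} and \eqref{eq:I}. Since $q\ge h^2$, the first two derivatives of $D$ in $x,y$ are bounded on $\mathcal B$ by $C|h|^{-C}$. So $\|V\|_{\C^2(\mathcal B)}\le e^{CL}$. Lemma~\ref{lem:est}(d) gives $\dot V\le-cL^{-3}V$ on $X$, and $\{V<1\}\subset U_L$ has area at most $C/L$. Apply Proposition~\ref{prop:upper} with $M=e^{CL}$ and $L=c\log k$.
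\end{proof}

Polynomial attraction always gives a logarithmic bound. Up to the power of the logarithm, the system \eqref{ODE} is therefore a worst case among systems with polynomial attraction to a smooth compact submanifold of positive codimension.

\begin{corollary}
Let $f$ and $X$ be as in Section 3, and let $a>0$. Suppose that solutions starting in $X$ exist for all $t\ge0$ and lie within $C_0t^{-a}$ of $\A$ for $t\ge1$. Then, with constants depending on these data,
\[
d_k\le\lambda\big(\{\dist(\cdot,\A)\le C(\log k)^{-a}\}\big)+Ck^{-c}\qquad(k\ge2).
\]
\end{corollary}

\begin{proof}
Cut off $f$ smoothly outside a ball containing all trajectories from $X$. For large $T$ put $\rho=C_0T^{-a}$. Take a smooth $\psi$ with values in $[0,1]$ and $\|\psi\|_{\C^2}\le C\rho^{-2}$ that vanishes within distance $\rho$ of $\A$ and equals $1$ beyond distance $2\rho$. The classical converse Lyapunov integral
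\[
V(z)=\frac{1+\|f\|_\infty}{\rho}\int_0^Te^t\psi(\varphi_t(z))\,dt
\]
satisfies $\dot V\le-V$ on $X$, and $V\ge1$ beyond distance $3\rho$ from $\A$. By Gronwall's inequality $\|V\|_{\C^2(\mathcal B)}\le e^{CT}$. Apply Proposition~\ref{prop:upper} with $T=c\log k$.
\end{proof}

\section{Trapping regions and rational solutions}

We return to \eqref{ODE} and show that the exponential disappears without convexity. The reason is that $D$ depends transcendentally only on $\theta$, and that rational functions resolve exponentially small scales at polynomial cost. This is Newman's phenomenon \cite{New}. We obtain the version we need from dyadic multipole expansions, as in \cite{GR}.

For a function $F$ of $\theta$ write $\|F\|_\theta:=|F(\theta)|+\cos\theta\,|F'(\theta)|$.

\begin{lemma}\label{lem:rat}
Let $L$ be large, and let $g(\theta)$ be $e^\theta$ or $I(\theta)$. There is a real rational function $R$ of $\nu=\cot\theta$, of degree $O(L\log L)$ and without poles on $\R\cup\{\infty\}$, such that
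\[
\|R\|_\theta\le CL^2\ \text{ for all }|\theta|<\tfrac\pi2,\qquad\|g-R\|_\theta\le L^{-5}\ \text{ if }\cos\theta\ge e^{-60L}.
\]
\end{lemma}

\begin{proof}
The map $\theta\mapsto\nu$ sends the complex strip $|\operatorname{Re}\theta|<\pi/2$ conformally onto the Riemann sphere minus the segment $[-i,i]$. In this strip $e^\theta$ is bounded. The function $I$ has logarithmic singularities at $\pm\pi/2$ and is bounded away from them, because $\tan\theta=\pm i+O(e^{-2|\operatorname{Im}\theta|})$ as $\operatorname{Im}\theta\to\pm\infty$. So $|g|\le C(1+(\log(1/|\nu|))^+)$. Shrinking the contour in Cauchy's formula onto the segment gives
\[
g(\theta)=g(0)+\int_{-1}^1\frac{\psi(s)}{\nu-is}\,ds,\qquad|\psi(s)|\le C\log\frac e{|s|}.
\]
For real $\theta$ we have $\cos\theta\,|d\nu/d\theta|=|\nu|\sqrt{1+\nu^2}$. Hence, for $0<|s|\le1$,
\begin{equation}\label{eq:kernel}
\Big\|\frac1{\nu-is}\Big\|_\theta\le2\min\Big\{\frac1{|s|},\frac1{\cos\theta}\Big\}.
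\end{equation}

Put $\ell=\lceil100L\rceil$ and $m=\lceil8\log L\rceil$. Discard the range $|s|<2^{-\ell}$, and split the rest into $2\ell$ dyadic intervals. On an interval with midpoint $s_0$ we have $|s-s_0|\le|s_0|/3$, and
\[
\frac1{\nu-is}=\sum_{j<m}\frac{(i(s-s_0))^j}{(\nu-is_0)^{j+1}}+\frac1{\nu-is}\Big(\frac{i(s-s_0)}{\nu-is_0}\Big)^m.
\]
The last term has $\|\cdot\|_\theta$ at most $(m+2)3^{-m}/|s|$. Drop it, integrate the finite sums against $\psi$, add $g(0)$, and take the real part for real $\nu$. The result $R$ has degree $O(\ell m)$, with poles only at the points $\pm is_0$. By \eqref{eq:kernel},
\[
\|R\|_\theta\le C\ell^2,\qquad\|g-R\|_\theta\le C\ell^2m3^{-m}+\frac{C\ell\,2^{-\ell}}{\cos\theta}.
\]
The claim follows since $3^{-m}\le L^{-8}$ and $2^{-\ell}\le e^{-69L}$.
\end{proof}

\begin{theorem}\label{thm:rational}
Consider the system \eqref{ODE} and let $L$ be large.
\begin{enumerate}
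\item[(a)] There is a polynomial of degree $O(L\log L)$ that defines a trapping region of area at most $C/L$.
\item[(b)] There are rational functions $w,J\in\C^1(\R^2)$ of degree $O(L^4\log L)$ such that $(w,J,1/L,0)$ is feasible for \eqref{LP}, with $\gamma=1$ and any $\beta>0$, and has cost at most $C/L$. Their denominators vanish at most at the two equilibria $\pm1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R_1$ and $R_2$ be the approximations of $e^\theta$ and $I$ from Lemma~\ref{lem:rat}. Put
\[
\zeta=\sinh^2\xi=\frac{4x^2}q,\qquad\eta=\frac{e^{-60L}}{\cos^2\theta},\qquad W=1+R_1\zeta+R_2+(1+\zeta)\eta.
\]
We first show that for all $\zeta\ge0$ and $|\theta|<\pi/2$,
\begin{equation}\label{eq:Wlow}
W\ge\tfrac12\big(1+D+(1+\zeta)\eta\big).
\end{equation}
If $\cos\theta\ge e^{-60L}$, then $|R_1\zeta+R_2-D|\le(1+\zeta)L^{-5}\le(1+D)/2$. Otherwise $\eta\ge1/\cos\theta\ge e^{60L}$, and
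\[
|R_1\zeta+R_2-D|\le C(1+\zeta)\Big(L^2+\log\frac1{\cos\theta}\Big)\le\tfrac12(1+\zeta)\eta.
\]
This proves \eqref{eq:Wlow}.

Next, write $W\cos^2\theta=A_0(\theta)+A_1(\theta)\zeta$. The functions $A_0,A_1$ are smooth and $\pi$-periodic, and both are at least $e^{-60L}/2$ by \eqref{eq:Wlow}. Since $\cot\theta=h/(2y)$, each is a ratio of forms in $(h,y)$ with a positive definite denominator. Thus
\[
\frac1W=\frac{h^2}{qA_0+4x^2A_1}=\frac{p_1}{p_2},
\]
where $p_1,p_2$ are polynomials of degree $O(L\log L)$, $p_1$ is divisible by $h^2$, and $p_2>0$ except at $\pm1$. The middle denominator is bounded below by a positive constant depending on $L$. Also $h^2\le q$, and the gradient of $\theta$ in $x,y$ has length $2/\sqrt q$. So $1/W$ is of class $\C^1$ on $\R^2$, and it vanishes on $\A$ together with its gradient.

On $U\setminus\A$, Lemma~\ref{lem:est}(c) gives $|\dot\zeta|\le C(1+\zeta)$, and $|\dot F|\le C\|F\|_\theta$ for every function $F$ of $\theta$. Using \eqref{eq:Wlow} we get
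\begin{equation}\label{eq:Wdot}
|\dot W|\le C(1+\zeta)(L^2+\eta)\le CL^2W\qquad\text{on }U\setminus\A.
\end{equation}
Where $D\le4L$ we have $\zeta\le CL$ and, by \eqref{eq:I}, $\cos\theta\ge e^{-20L}$. Hence $\|\eta\|_\theta\le3e^{-20L}$ there. Lemmas~\ref{lem:rat} and \ref{lem:est}(d) now give
\begin{equation}\label{eq:Wgood}
\begin{array}{ll}
W=1+D+O(L^{-4})&\text{on }\{D\le4L\},\\[1mm]
\dot W=\dot D+O(L^{-4})\ge cL^{-2}&\text{on }U\cap\{D\le4L\}.
\end{array}
\end{equation}
In particular $\{W\ge L/2\}\subset U_{L/3}\subset X$, and this set has area at most $C/L$. By \eqref{eq:Wlow}, $W\le2L$ implies $D\le4L$.

(a) Let $u=Lp_1-p_2$. Then $\{u\le0\}=\{W\ge L\}$, which is a compact neighbourhood of $\A$ in $X$ of area at most $C/L$. On its boundary $W=L$, so $\dot u=-p_2\dot W/L<0$ by \eqref{eq:Wgood}.

(b) Let $J=(L/W)^m$ and $w=1/(1+J)$, where $m=\lceil C_1L^3\rceil$ with a large constant $C_1$. Then $J\ge0$, $w\ge0$ and $w+J\ge1$. On $X\setminus\A$ we have $\dot J=-mJ\dot W/W$. Where $W\le2L$, \eqref{eq:Wgood} gives $\dot J\le-J$. Where $W\ge2L$, \eqref{eq:Wdot} gives
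\[
\dot J+J\le(CmL^2+1)2^{-m}\le1/L.
\]
On $\A$ both $J$ and $\dot J$ vanish. So $(w,J,1/L,0)$ is feasible. Finally $w\le1$ everywhere and $w\le2^{-m}$ where $W\le L/2$, so the cost is at most $C/L$.
\end{proof}

Expressing $L$ in terms of the degree gives the last two columns of the table in Section 4.

\begin{remark}
Theorem~\ref{thm:rational} is an existence statement, and its inequalities are proved pointwise. We do not claim an efficient method for finding such functions for general systems, or that the exponents are optimal.
\end{remark}

\section{Conclusion}

For the system \eqref{ODE}, the hierarchy of \cite{Sch} converges at the exact rate $1/\log k$. No convex family of admissible polynomials with a member negative on the attractor does better, so within this class the hierarchy is optimal on the example up to a constant factor.

The slow rate does not come from slow attraction, from the SOS certificates, or from a lack of simple invariant sets. It comes from requiring a convex family of polynomials. Allowing a non-convex invariance condition, or a denominator, lowers the degree from exponential to polynomial in the inverse accuracy.

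The example has degenerate equilibria on its attractor, and we make no claim about generic systems. A natural next question is whether suitable denominators can be chosen adaptively, so that a sequence of convex programs achieves a polynomial rate on systems like this one.

\begin{thebibliography}{99}\small

\bibitem{AE} A. A. Ahmadi and B. El Khadir. On algebraic proofs of stability for homogeneous vector fields. arXiv:1803.01877.

\bibitem{AKP} A. A. Ahmadi, M. Krstic and P. A. Parrilo. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. \emph{Proc. IEEE CDC-ECC}, 2011.

\bibitem{BR} A. Bacciotti and L. Rosier. \emph{Liapunov Functions and Stability in Control Theory}. Springer, 2005.

\bibitem{BM} L. Baldi and B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.} 200, 2023.

\bibitem{Beu} A. Beurling. \emph{\'Etudes sur un probl\`eme de majoration}. Thesis, Uppsala, 1933.

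\bibitem{Dai} L. Dai, T. Gan, B. Xia and N. Zhan. Barrier certificates revisited. arXiv:1310.6481.

\bibitem{Gas} M. V. Gasanov. Converse Lyapunov theorems for planar singularities and two oscillatory modes. arXiv:2612.28914.

\bibitem{Gol} D. Goluskin. Bounding extrema over global attractors using polynomial optimisation. arXiv:1807.09814.

\bibitem{GR} L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.

\bibitem{JP} M. Jones and M. M. Peet. A converse sum of squares Lyapunov function for outer approximation of minimal attractor sets of nonlinear systems. arXiv:2110.03093.

\bibitem{Kong} H. Kong, F. He, X. Song, W. N. N. Hung and M. Gu. Exponential-condition-based barrier certificate generation for safety verification of hybrid systems. arXiv:1303.6885.

\bibitem{KHJ} M. Korda, D. Henrion and C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. arXiv:1609.02762.

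\bibitem{LF} J. Liu and M. Fitzsimmons. A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function. arXiv:2607.16171.

\bibitem{Mar} D. Mar\'in. Fake saddles and their transition maps. \emph{Electron. J. Qual. Theory Differ. Equ.} 2026, No. 5.

\bibitem{New} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 1964.

\bibitem{PJ} S. Prajna and A. Jadbabaie. Safety verification of hybrid systems using barrier certificates. \emph{Hybrid Systems: Computation and Control}, 2004.

\bibitem{Sch} C. Schlosser. Converging approximations of attractors via almost Lyapunov functions and semidefinite programming. arXiv:2203.02806.

\bibitem{SK} C. Schlosser and M. Korda. Converging outer approximations to global attractors using semidefinite programming. arXiv:2005.03346.

\bibitem{STL} C. Schlosser, M. Tacchi and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

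\bibitem{ZZG} Y. Zhao, T. Zhao and T. Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890.

\end{thebibliography}

\end{document}
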